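\documentclass[journal, onecolumn, 12pt, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pfl}{\mathcal{P}_{\mathrm{fl}}}
\newcommand{\Pbd}{\mathcal{P}_{\mathrm{bd}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exactly Optimal Private Estimation under Smooth $f$-Divergences Needs Designs of High Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For locally private estimation of a distribution on $v$ symbols under squared loss, $O(\log v)$ bits per client suffice to attain the exact asymptotic minimax risk. We show that this fails for Kullback--Leibler, chi-square, squared Hellinger, and all other smooth $f$-divergences. We consider non-interactive schemes with a common mechanism and no shared randomness, a fixed privacy level $\epsilon$, large $v$, and distributions whose probabilities are at least $\rho/v$ for a fixed $\rho\in(0,1)$. Subset selection, randomized between at most two adjacent subset sizes, is exactly optimal. Every exactly optimal mechanism is a weighted $t$-design on these sizes with $t\sim(1-\rho)\sinh(\epsilon/2)\sqrt v$, and asymptotically the same strength is sufficient. Exact optimality therefore costs $\Theta(\sqrt v\log v)$ bits. If the probabilities are also at most $(2-\rho)/v$, the randomized subset selection is the only exactly optimal mechanism, up to splitting outputs, and the cost is $\Theta(v)$ bits. For both classes and every $\eta\in[0,1]$, we determine up to constant factors the number of bits needed to come within a factor $1+\eta$ of the optimal risk.
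\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{server} that wants to learn how a sensitive attribute is distributed in a population does not need to see anyone's attribute. Under local differential privacy (LDP) \cite{DJW}, each client reports a randomized version of its data, and no report may be more than $e^\epsilon$ times likelier under one input than under another. Two costs measure such a scheme: the estimation error caused by the randomization, and the length of a report.

For the $\ell_u^u$ losses with $1\le u\le2$, both costs can be kept small together. Ye and Barg \cite{YB19} proved that subset selection (SS) \cite{YB18,Wang} attains the asymptotic minimax risk, including its constant. On an alphabet of size $v$ and at fixed $\epsilon$, an SS report takes $\Theta(v)$ bits. Park, Nam, and Lee \cite{PNL} showed that the family of all $k$-subsets used by SS can be replaced by any block design with block size $k$ without changing the risk. This brings the cost down to $\log_2v$ bits when a suitable symmetric design exists. With weighted blocks, $2\log_2v$ bits always suffice \cite{Pan}.

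This raises the question of whether exact optimality is cheap in general, or only for these losses. In \cite[Section IV-B]{PNL} it was conjectured that SS stays exactly optimal for other symmetric decomposable losses, and it was pointed out that the optimality of block design schemes would then carry over. Besides the $\ell_u^u$ losses, the examples of decomposable losses given there are the $f$-divergences.

In this paper, we answer the question for smooth $f$-divergences, for fixed $\epsilon$ and all large $v$, in the model of \cite{PNL}. As is usual for these losses \cite{KOPS,PG}, the probabilities are bounded away from zero; we require them to be at least $\rho/v$, with $\rho\in(0,1)$ fixed. The results are as follows.
\begin{itemize}
\item The SS mechanism is exactly optimal once it may randomize between two adjacent subset sizes and is paired with an efficient estimator (Theorem~\ref{thm:opt}). The randomization cannot always be dropped (Proposition~\ref{prop:frac}).
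\item This optimality does not pass to block designs in general. Balance on pairs has to be replaced by balance on $t$-tuples with $t\sim(1-\rho)\sinh(\epsilon/2)\sqrt v$, and exact optimality costs $\Theta(\sqrt v\log v)$ bits (Theorem~\ref{thm:floor}). This is exponentially more than for squared loss.
\item If the probabilities are also at most $(2-\rho)/v$, then the optimal SS mechanism cannot be compressed at all. Every one of its exponentially many outputs is needed (Theorem~\ref{thm:band}).
\item For $0\le\eta\le1$, attaining $1+\eta$ times the optimal risk costs $\Theta(\min\{\log(v/\eta),\sqrt v\log v\})$ bits for the first class and $\Theta(\min\{\log(v/\eta),v\})$ bits for the second (Theorem~\ref{thm:near}).
\end{itemize}
These are statements about high accuracy. For the first class, an ordinary block design with the right block size is within a factor $1+O(v^{-1/2})$ of the optimum, and no mechanism with $v$ outputs improves this order (Proposition~\ref{prop:v}).

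The difference between the losses comes from the worst-case distribution. For squared loss it is uniform, and the Fisher information there depends only on pairs of symbols. For an $f$-divergence it puts many symbols above the floor $\rho/v$. An optimal mechanism must then reproduce the Fisher information of SS wherever those symbols are placed, and this constrains their joint inclusion in a report.

Section~\ref{sec:problem} gives the model and the earlier results. Section~\ref{sec:main} contains the theorems and their proofs, with four lemmas deferred to the Appendix. Section~\ref{sec:disc} discusses consequences and limitations, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{System model}
Let $[v]=\{1,\dots,v\}$, let $\Delta_v$ be the set of distributions on $[v]$, and let $U$ be the uniform distribution. The clients hold i.i.d.\ samples $X_1,\dots,X_n\sim P$. Client $i$ independently draws $Y_i\sim Q(\cdot|X_i)$ from a finite set $\mathcal Y$, and the server computes an estimate $\hat P_n(Y_1,\dots,Y_n)\in\Delta_v$. Throughout, a \textbf{mechanism} $Q$ is required to satisfy $\epsilon$-LDP:
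\[
Q(y|x)\le e^\epsilon Q(y|x')\quad\text{for all }x,x',y.
\]
We discard outputs that never occur and describe $Q$ by the positive vectors $q_y=(Q(y|x))_{x\in[v]}$, whose sum is the all-ones vector $\one$. With $b=|\mathcal Y|$, a report takes $\log_2b$ bits.

The loss is a \textbf{smooth $f$-divergence}
\[
D_f(\hat P\|P)=\sum_xP_xf(\hat P_x/P_x).
\]
By this we mean that $f$ is convex on $[0,\infty)$, finite on $(0,\infty)$, and twice continuously differentiable near $1$, with $f(1)=0$ and $f''(1)>0$. Examples are $s\log s$, $-\log s$, $(s-1)^2$, and $(\sqrt s-1)^2$. Total variation is not covered.

For $\rho\in(0,1)$, the \textbf{floor class} and the \textbf{band class} are
\[
\Pfl=\{P\in\Delta_v: vP_x\ge\rho\ \ \forall x\},\qquad
\Pbd=\{P\in\Delta_v:\rho\le vP_x\le2-\rho\ \ \forall x\}.
\]
For $\mathcal P$ equal to either class, define the \textbf{asymptotic risk} and its optimum by
\[
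R(Q)=\lim_{n\to\infty}n\inf_{\hat P_n}\sup_{P\in\mathcal P}\E D_f(\hat P_n\|P),\qquad M=\inf_QR(Q).
\]
The limit exists in $(0,\infty]$ by Lemma~\ref{lem:risk}. We call $Q$ \textbf{exactly optimal} if $R(Q)=M$. The \textbf{communication cost at accuracy $\eta$} is
\[
B(\eta)=\min\{\log_2|\mathcal Y|:R(Q)\le(1+\eta)M\}.
\]

In all results, $\epsilon>0$ and $\rho\in(0,1)$ are fixed and $v\ge v_0(\epsilon,\rho)$. The constants in $O(\cdot)$ and $\Theta(\cdot)$, and the positive constants $c,C$, which may change between occurrences, depend only on $(\epsilon,\rho)$. The estimates below, and hence $v_0$, are uniform when $\epsilon$ ranges over a compact subset of $(0,\infty)$. We write $h(S)=\sum_{x\in S}h_x$ for a vector $h$, and $\|\cdot\|$ for the Euclidean and operator norms. Finally,
\[
\theta=e^\epsilon-1,\qquad\gamma(p)=\frac{\theta^2p(1-p)}{(1+\theta p)^2},\qquad\tau=(1-\rho)\sinh(\epsilon/2)\sqrt v.
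\]
On $[0,1]$, the function $\gamma$ has the unique maximizer $p_*=1/(e^\epsilon+1)<1/2$, with value $\gamma_*=\sinh^2(\epsilon/2)$.

\subsection{Related works}
For $\ell_u^u$ loss on $\Delta_v$ with $1\le u\le2$, SS with a subset size next to $p_*v$ is exactly optimal \cite{YB19}. The block design schemes of \cite{PNL}, which include Hadamard response \cite{HR} and projective geometry response \cite{PGR}, share this property when their block size is optimal. Gentle \cite{Gentle} studied the converse, that optimality under squared loss forces a pairwise balanced structure. Pan \cite{Pan} showed that $\binom v2+1$ outputs suffice for exact optimality under that loss. Only designs of strength two are needed in these works.

Without privacy, the minimax risk of smooth $f$-divergences over distributions bounded away from zero was found by Kamath \emph{et al.} \cite{KOPS}. The closest work under LDP is that of Pastore and Gastpar \cite{PG}, who posed the minimax problem over the floor class for mechanisms with $v$ outputs and gave bounds on its value. We allow any number of outputs, and find that the optimum needs far more than $v$.

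Two of our reductions are known. The passage to two-valued mechanisms goes back to Kairouz, Oh, and Viswanath \cite{KOV}; see also \cite{YB18}. Nam, Park, and Lee \cite{NPL26} give a general reduction of symmetric problems to invariant two-valued mechanisms. These reductions show that \emph{some} optimal mechanism is symmetric. A communication lower bound has to control \emph{every} optimal mechanism, so we need their equality cases and a stability estimate.

General methods compress LDP mechanisms with a small loss in utility, using pseudorandom generators \cite{FT} or shared randomness \cite{Shah}. Shared randomness also shortens exactly optimal reports under the $\ell_u^u$ losses \cite{NPL24}. We know of no earlier superlogarithmic lower bound on the report length for distribution estimation under LDP.

\section{Main Results}\label{sec:main}

\subsection{Preliminary: Weighted $t$-designs}
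\begin{definition}
A probability law on the $k$-subsets $S$ of $[v]$ is a \textbf{weighted $t$-design}, or has \textbf{strength} $t$, if
\[
\Pr(T\subseteq S)=\binom{k}{|T|}\Big/\binom{v}{|T|}\quad\text{whenever }|T|\le t.
\]
For real $\kappa\in[0,v]$, a law on subsets of $[v]$ is a \textbf{$(\kappa,t)$-design} if $|S|\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$, $\E|S|=\kappa$, and its conditional law given $|S|$ has strength $t$. We write $\sigma_\kappa$ for the one whose conditional laws are uniform.
\end{definition}

The uniform law on the blocks of a block design has strength two. For disjoint pairs $(x_1,x_1'),\dots,(x_j,x_j')$ of symbols, put
\begin{equation}\label{eq:Gamma}
\Gamma(S)=\prod_{i=1}^j\bigl(\one_S(x_i)-\one_S(x_i')\bigr),
\end{equation}
where $\one_S$ is the indicator vector of $S$. The next facts are classical \cite{GJ,RW,Wynn}.

\begin{lemma}\label{lem:design}
Let $1\le t\le\min\{k,v-k\}$.
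\begin{enumerate}
\item A law on $k$-subsets has strength $t$ if $\E\Gamma(S)=0$ for every $1\le j\le t$ and every choice of $j$ disjoint pairs.
\item Every weighted $t$-design on $k$-subsets is supported on at least $\binom v{\lfloor t/2\rfloor}$ sets, and some such design is supported on at most $\binom vt$ sets.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $\delta(T)$ be $\Pr(T\subseteq S)$ minus its value under the uniform law. Suppose that $\delta$ vanishes on $(j-1)$-sets. Then $\sum_{T\supset T',|T|=j}\delta(T)=(k-j+1)\delta(T')=0$ for every $(j-1)$-set $T'$. For $j\le v/2$, the functions on $j$-sets with this property are spanned by the coefficient vectors of the polynomials \eqref{eq:Gamma} \cite{GJ}. By hypothesis $\delta$ is orthogonal to those vectors, so it vanishes on $j$-sets.

2) The functions $1\{T\subseteq S\}$ with $|T|=\lfloor t/2\rfloor$ are linearly independent on the family of all $k$-sets \cite{Gottlieb}. Their Gram matrix is the same under any $t$-design, so they remain independent on its support. For the upper bound, apply Carath\'eodory's theorem to the vectors $(1\{T\subseteq S\})_{|T|=t}$, which lie in an affine hyperplane.
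\end{IEEEproof}

\subsection{Design mechanisms and their risk}
For a mechanism $Q$, let
\[
J_Q(P)=\sum_y\frac{q_yq_y^\top}{\langle P,q_y\rangle},\qquad I_Q(P)=\Pi J_Q(P)\Pi,
\]
where $\Pi$ is the orthogonal projection onto $\mathcal H=\one^\perp$. Thus $I_Q$ is the Fisher information of one report. Suppose that the $q_y$ span $\mathbb R^v$. Since $J_Q(P)P=\one$, the matrix
\[
\Sigma=\Sigma_Q(P)=J_Q(P)^{-1}-PP^\top
\]
annihilates $\one$ and is the inverse of $I_Q(P)$ on $\mathcal H$. The function $g_P(y)=J_Q(P)^{-1}q_y/\langle P,q_y\rangle$ has coordinates summing to one. It has mean $P'$ under every input distribution $P'$, and covariance $\Sigma$ under $P$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CR}
\Sigma_{xx}=\min\Bigl\{\Var_Pg(Y):\sum_yg(y)q_y=e_x\Bigr\},
\end{equation}
where $e_x$ is the $x$th unit vector. For $P\in\mathcal P$ define
\[
\omega_x=\frac{\rho}{vP_x}\in[\rho/v,1],\qquad\Phi(Q,P)=\sum_x\omega_x\Sigma_{xx},\qquad\Phi(Q)=\max_{P\in\mathcal P}\Phi(Q,P).
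\]
A maximizer is a \textbf{worst-case distribution} of $Q$. If the $q_y$ do not span $\mathbb R^v$, in particular if $b<v$, we set $\Phi=\infty$. The following application of standard efficiency theory is proved in the Appendix.

\begin{lemma}\label{lem:risk}
$R(Q)=\dfrac{f''(1)v}{2\rho}\,\Phi(Q)$.
\end{lemma}

Hence the optimal mechanisms and $B(\eta)$ do not depend on $f$. We put $\Phi^*=\inf_Q\Phi(Q)$.

Call a law $\mu$ on subsets \textbf{regular} if $\Pr(x\in S)$ has the same value $p$ for all $x$. It defines the mechanism
\[
Q_\mu(S|x)=\mu(S)\,a_S(x)/l,\qquad a_S=\one+\theta\one_S,\quad l=1+\theta p.
\]
Block designs give the mechanisms of \cite{PNL}, and $\sigma_k$ with integer $k$ gives SS. We write $J_\mu$, $\Phi(\mu)$, and so on for the quantities attached to $Q_\mu$. With $L_P(S)=1+\theta P(S)\in[1,e^\epsilon]$ and $z_S=\Pi\one_S$,
\begin{equation}\label{eq:J}
J_\mu(P)=\frac1l\,\E_\mu\frac{a_Sa_S^\top}{L_P(S)},\qquad I_\mu(P)=\frac{\theta^2}l\,\E_\mu\frac{z_Sz_S^\top}{L_P(S)}.
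\end{equation}
Since $a_S(x)^2=(2+\theta)a_S(x)-(1+\theta)$, we have
\begin{equation}\label{eq:stats}
l\sum_xP_x(J_\mu)_{xx}=2+\theta-(1+\theta)\E_\mu\frac1{L_P(S)},\qquad
l\tr J_\mu=\E_\mu\frac{v+\theta(2+\theta)|S|}{L_P(S)}.
\end{equation}

We say that $Q$ is \textbf{equivalent} to $Q_\mu$ if it becomes $Q_\mu$ after merging outputs with proportional vectors and relabeling. Merging does not change $J_Q$ and does not increase $b$.

\begin{lemma}\label{lem:refine}
If $Q$ has $b$ outputs and $\Phi(Q)<\infty$, there is a regular $\mu$, supported on at most $(v+1)b$ sets, with $J_\mu(P)\succeq J_Q(P)$ and $\Phi(\mu,P)\le\Phi(Q,P)$ for all $P\in\mathcal P$. If $\Phi(\mu,P)=\Phi(Q,P)$ for some $P$, then $Q$ is equivalent to $Q_\mu$.
\end{lemma}
\begin{IEEEproof}
Each $q_y$ is a positive multiple of $\one+\theta u$ with $u\in[0,1]^v$ and $\min_xu_x=0$. Now $\one+\theta u=\int_0^1a_{\{x:u_x>s\}}\,ds$, and $a_\emptyset=(a_{\{1\}}+a_{[v]\setminus\{1\}})/(2+\theta)$. So $q_y=\sum_Sw_{y,S}a_S$ with positive weights on at most $v+1$ nonempty proper subsets. Let $\mu(S)$ be proportional to $\sum_yw_{y,S}$. It is regular because $\sum_yq_y=\one$. By Cauchy--Schwarz,
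\[
\frac{\langle h,q_y\rangle^2}{\langle P,q_y\rangle}\le\sum_Sw_{y,S}\frac{\langle h,a_S\rangle^2}{\langle P,a_S\rangle},
\]
with equality for all $h$ only if a single set is used for $y$. Thus $J_\mu\succeq J_Q$. If the two values of $\Phi$ agree, the positive semidefinite matrix $J_Q^{-1}-J_\mu^{-1}$ has zero diagonal. Then $J_Q=J_\mu$, and a single set is used for every $y$.
\end{IEEEproof}

\begin{lemma}\label{lem:convex}
Fix $P\in\mathcal P$. Let $J=J_Q(P)$, where $Q$ is drawn at random from finitely many mechanisms of finite risk, and let $\bar J=\E J$. Then
\[
\E\sum_x\omega_x(J^{-1})_{xx}\ge\sum_x\omega_x(\bar J^{-1})_{xx}+cv^{-4}\,\E\|J-\bar J\|_F^2.
\]
\end{lemma}
\begin{IEEEproof}
With $D=J-\bar J$, we have $J^{-1}=\bar J^{-1}-\bar J^{-1}D\bar J^{-1}+\bar J^{-1}DJ^{-1}D\bar J^{-1}$. The middle term has mean zero. LDP gives $J_{xx}\le e^\epsilon$, so $\|J\|,\|\bar J\|\le e^\epsilon v$. The last term is therefore positive semidefinite with trace at least $(e^\epsilon v)^{-3}\|D\|_F^2$. Finally, $\omega_x\ge\rho/v$.
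\end{IEEEproof}

\subsection{The optimal privacy-utility trade-off}
\begin{theorem}\label{thm:opt}
For each of the two classes there is exactly one $\kappa^*\in[0,v]$ such that $Q_{\sigma_{\kappa^*}}$ is exactly optimal. It satisfies $\gamma(\kappa^*/v)=\gamma_*-O(v^{-1/2})$, so that $\kappa^*/v\to p_*$. Moreover,
\[
M=\frac{f''(1)v^2}{2\rho\sinh^2(\epsilon/2)}\times
\begin{cases}1-2\tau/v+O(v^{-3/4})&\text{for }\Pfl,\\[2pt] (2-\rho)^{-1}+O(v^{-1})&\text{for }\Pbd.\end{cases}
\]
\end{theorem}

The proof rests on two lemmas, both proved in the Appendix. The first says that, near $U$, spreading out the subset size loses information in every direction. It is essential that the radius does not depend on $v$.

\begin{lemma}\label{lem:concave}
There is $c_0=c_0(\epsilon)>0$ with the following property. If $\|P-U\|\le c_0$ and $\mu\ne\sigma_\kappa$ is a permutation-invariant law with $\E|S|=\kappa$, then $I_{\sigma_\kappa}(P)\succ I_\mu(P)$ on $\mathcal H$.
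\end{lemma}

The second locates the worst-case distributions. We say that $P$ has \textbf{$j$ separated pairs} if there are $j$ disjoint pairs with $P_{x_i}-P_{x_i'}\ge(1-\rho)/v$. Put $c_1=\rho\gamma_*/(16\theta^2)=\rho e^{-\epsilon}/64$, so that $p_*\in[c_1,1-c_1]$.

\begin{lemma}\label{lem:worst}
Let $\mu$ be a $(\kappa,4)$-design with $\kappa/v\in[c_1,1-c_1]$. Put $\gamma=\gamma(\kappa/v)$ and $m=(1-\rho)\sqrt{\gamma v}$. Every worst-case distribution $P$ of $\mu$ satisfies $\|P-U\|=O(v^{-1/4})$. In addition:
\begin{enumerate}
\item For $\Pfl$, we have $\gamma\Phi(\mu)=v-2m+O(v^{1/4})$. The set $T=\{x:P_x>\rho/v\}$ has size $m+O(v^{3/8})$, and $P$ has $|T|$ separated pairs.
\item For $\Pbd$, we have $\gamma\Phi(\mu)=v/(2-\rho)+O(1)$, and $P$ has $v/2-O(1)$ separated pairs.
\end{enumerate}
\end{lemma}

Taking $\mu=\sigma_{p_*v}$ shows that $\Phi^*\le v/\gamma_*$ for both classes. Below, $\pi$ is a uniformly random permutation of $[v]$, $\pi\mu$ is the law of $\pi S$, and $\bar\mu=\E_\pi\pi\mu$.

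\begin{lemma}\label{lem:reduce}
Let $\mu$ be regular with $\Phi(\mu)\le2v/\gamma_*$ and $\E|S|=\kappa$. Then $\kappa/v\in[c_1,1-c_1]$, and $|S|/v\in[c_1,1-c_1]$ with probability at least $c_1$. For every worst-case distribution $P$ of $\sigma_\kappa$,
\begin{equation}\label{eq:stable}
\Phi(\mu)\ge\Phi(\sigma_\kappa)+cv^{-4}\,\E_\pi\|J_{\pi\mu}(P)-J_{\bar\mu}(P)\|_F^2,
\end{equation}
and the inequality is strict unless $\bar\mu=\sigma_\kappa$.
\end{lemma}
\begin{IEEEproof}
The class $\mathcal P$ is permutation invariant, so $\Phi(\pi\mu,P)\le\Phi(\mu)$ for all $\pi$ and all $P\in\mathcal P$. Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:sym}
\Phi(\mu)\ge\Phi(\bar\mu,P)+cv^{-4}\,\E_\pi\|J_{\pi\mu}(P)-J_{\bar\mu}(P)\|_F^2.
\end{equation}
Let $s=|S|/v$. By \eqref{eq:J}, $I_{\bar\mu}(U)\preceq\theta^2\frac v{v-1}\E[s(1-s)]\Pi$. Hence
\[
\frac{2v}{\gamma_*}\ge\Phi(\bar\mu,U)\ge\frac{\rho(v-1)^2}{\theta^2v\,\E[s(1-s)]},
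\]
and $\E[s(1-s)]\ge2c_1$. Both claims about sizes follow. If $P$ is a worst-case distribution of $\sigma_\kappa$, then $\|P-U\|\le c_0$ by Lemma~\ref{lem:worst}. By Lemma~\ref{lem:concave}, $\Phi(\bar\mu,P)\ge\Phi(\sigma_\kappa,P)=\Phi(\sigma_\kappa)$, strictly unless $\bar\mu=\sigma_\kappa$. Insert this in \eqref{eq:sym}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:opt}]
By Lemmas~\ref{lem:refine} and~\ref{lem:reduce}, $\Phi^*$ is the infimum of $\Phi(\sigma_\kappa)$ over $\kappa/v\in[c_1,1-c_1]$. By continuity it is attained at some $\kappa^*$. Comparing $\kappa^*$ with $p_*v$ in Lemma~\ref{lem:worst} gives $\gamma(\kappa^*/v)=\gamma_*-O(v^{-1/2})$, and thus $m=\tau+O(1)$ at $\kappa^*$. The formulas for $M$ now follow from Lemmas~\ref{lem:risk} and~\ref{lem:worst}: use $\kappa=p_*v$ for the upper bound and $\gamma(\kappa^*/v)\le\gamma_*$ for the lower bound.

For uniqueness, suppose that $\kappa\ne\kappa'$ are both optimal. The mechanism $(Q_{\sigma_\kappa}+Q_{\sigma_{\kappa'}})/2$ equals $Q_\mu$ for a proper mixture $\mu$ of the two laws, and its matrix $J$ is the average of theirs. By Lemma~\ref{lem:convex}, $\mu$ is optimal, and $J_{\sigma_\kappa}(P)=J_{\sigma_{\kappa'}}(P)$ at a worst-case distribution $P$ of $\mu$. By Lemma~\ref{lem:reduce}, $\mu$ itself has the form $\sigma_{\kappa''}$. Hence $\kappa,\kappa'\in[k,k+1]$ for some integer $k$, and $P\ne U$ by Lemma~\ref{lem:worst}.

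The two equal matrices are different convex combinations of $J_{\sigma_k}(P)$ and $J_{\sigma_{k+1}}(P)$. So these last two have a common value $J$. For $i\in\{k,k+1\}$, let $l_i=1+\theta i/v$ and $\chi_i=l_i\E_{\sigma_i}[1/L_P]$. Equations \eqref{eq:J} and \eqref{eq:stats} give
\[
\one^\top J\one=v^2\chi_i,\qquad\frac{\tr J}v-\sum_xP_xJ_{xx}=(2+\theta)\frac{\chi_i-1}{l_i}.
\]
As $l_k\ne l_{k+1}$, we get $\chi_k=1$. But $L_P$ has mean $l_k$ under $\sigma_k$ and is not constant, because $P\ne U$. Jensen's inequality gives $\chi_k>1$, a contradiction.
\end{IEEEproof}

\subsection{Exactly optimal mechanisms and their communication costs}
\begin{theorem}\label{thm:floor}
For $\Pfl$, there are integers $t_-,t_+=\tau+O(v^{3/8})$ such that:
\begin{enumerate}
\item every exactly optimal mechanism is equivalent to $Q_\mu$ for some $(\kappa^*,t_-)$-design $\mu$;
\item $Q_\mu$ is exactly optimal for every $(\kappa^*,t_+)$-design $\mu$.
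\end{enumerate}
Consequently, as $v\to\infty$,
\[
\bigl(\tfrac14-o(1)\bigr)\tau\log_2v\le B(0)\le\bigl(\tfrac12+o(1)\bigr)\tau\log_2v.
\]
\end{theorem}

\begin{theorem}\label{thm:band}
For $\Pbd$, a mechanism is exactly optimal if and only if it is equivalent to $Q_{\sigma_{\kappa^*}}$. Consequently $B(0)=(h_2(p_*)+o(1))v$, where $h_2$ is the binary entropy in bits.
\end{theorem}

The next lemma connects the Fisher information to designs. It extracts the polynomial \eqref{eq:Gamma} from permuted copies of $1/L_P$. The coefficient cannot vanish, because every derivative of $1/(1+\theta s)$ has constant sign.

Given $j\ge1$ disjoint pairs, let $G$ be the group generated by the transpositions $(x_i\,x_i')$ and by all permutations of the other $v-2j$ symbols. For $g\in G$, let $\chi(g)=\pm1$ be the parity of the number of pairs that $g$ swaps. Note that $\chi$ has mean zero on $G$.

\begin{lemma}\label{lem:anti}
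Suppose that $\delta_i=P_{x_i}-P_{x_i'}>0$ for $i\le j$. There is a function $\psi:\{0,\dots,v\}\to[e^{-(j+1)\epsilon},1]$ such that, for every $S$,
\[
\E_{g\in G}\frac{\chi(g)}{L_P(gS)}=j!\Bigl(-\frac\theta2\Bigr)^j\delta_1\cdots\delta_j\;\psi(|S|)\,\Gamma(S).
\]
\end{lemma}
\begin{IEEEproof}
Replacing $S$ by $gS$ multiplies both sides by $\chi(g)$. In particular, both vanish if $S$ contains both or neither of the symbols in some pair. We may therefore assume that $S$ contains every $x_i$ and no $x_i'$, so that $\Gamma(S)=1$.

Fix the permutation of the other symbols. The signed sum over the $2^j$ choices of swaps is the iterated forward difference of $1/(1+\theta s)$ with steps $\delta_1,\dots,\delta_j$. It equals $\delta_1\cdots\delta_j$ times an average of $j!(-\theta)^j(1+\theta s)^{-j-1}$ over points $s\in[0,1]$. After averaging over the permutations of the other symbols, the result depends only on $|S|$.
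\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:floor} and~\ref{thm:band}]
Let $Q$ be exactly optimal, and take $\mu$ from Lemma~\ref{lem:refine}. Then $\mu$ is optimal as well. At a worst-case distribution $P'$ of $\mu$ we have $\Phi^*=\Phi(\mu,P')\le\Phi(Q,P')\le\Phi^*$, so $Q$ is equivalent to $Q_\mu$. By Lemma~\ref{lem:reduce} and Theorem~\ref{thm:opt}, $\bar\mu=\sigma_{\kappa^*}$. Moreover, if $P$ is a worst-case distribution of $\sigma_{\kappa^*}$, then $J_{\pi\mu}(P)$ does not depend on $\pi$.

By \eqref{eq:stats}, neither $\E_\mu[1/L_P(\pi S)]$ nor $\E_\mu[|S|/L_P(\pi S)]$ depends on $\pi$. Since $|S|$ takes at most two values, the same is true of
\[
\E_\mu\bigl[1/L_P(\pi S)\,\big|\,|S|=k\bigr]
\]
for each size $k$ that occurs. Choose $j$ separated pairs of $P$, replace $\pi$ by $g\pi$, and average against $\chi(g)$. Lemma~\ref{lem:anti} yields
\[
\E_\mu\bigl[\Gamma(\pi S)\,\big|\,|S|=k\bigr]=0\quad\text{for all }\pi.
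\]
As $\pi$ varies, this covers every choice of $j$ disjoint pairs. By Lemma~\ref{lem:design}, if $P$ has $t\le\min\{k,v-k\}$ separated pairs, then the conditional law of $\mu$ on $k$-sets has strength $t$.

For $\Pbd$, there are $v/2-O(1)$ separated pairs, while $k=(p_*+o(1))v$ and $p_*<1/2$. We may thus take $t=k$. A law on $k$-sets of strength $k$ is uniform, so $\mu=\sigma_{\kappa^*}$. Counting its support proves Theorem~\ref{thm:band}.

For $\Pfl$, there are $\tau-O(v^{3/8})$ separated pairs, which proves part 1 of Theorem~\ref{thm:floor}. For part 2, let $t_+=\lceil\tau+Cv^{3/8}\rceil$ with $C$ large, let $\mu$ be a $(\kappa^*,t_+)$-design, and let $P$ now be a worst-case distribution of $\mu$. By Lemma~\ref{lem:worst}, $P$ is constant outside a set $T$ with $|T|+2\le t_+$. The $(x,x')$ entry of $a_Sa_S^\top/L_P(S)$ is then a function of $|S|$ and $S\cap(T\cup\{x,x'\})$. Hence $J_\mu(P)=J_{\sigma_{\kappa^*}}(P)$, and $\Phi(\mu)=\Phi(\sigma_{\kappa^*},P)\le\Phi^*$.

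Finally, Lemma~\ref{lem:design} gives $\binom v{\lfloor t_-/2\rfloor}\le2^{B(0)}\le2\binom v{t_+}$, and $\log_2\binom vt=(\frac12+o(1))t\log_2v$ when $t=\Theta(\sqrt v)$.
\end{IEEEproof}

\subsection{Nearly optimal mechanisms}
\begin{theorem}\label{thm:near}
Uniformly over $\eta\in[0,1]$, with $\log(v/0)=\infty$,
\[
B(\eta)=\begin{cases}\Theta\bigl(\min\{\log(v/\eta),\ \sqrt v\log v\}\bigr)&\text{for }\Pfl,\\[2pt]
\Theta\bigl(\min\{\log(v/\eta),\ v\}\bigr)&\text{for }\Pbd.\end{cases}
\]
\end{theorem}

A nearly optimal mechanism need not be a design, and it may use many subset sizes. We therefore replace the rank bound of Lemma~\ref{lem:design} by a kernel bound in one even degree. The idea comes from Delsarte's method \cite{Delsarte} as applied to designs of harmonic index \cite{BOT}. The proof of the next lemma is in the Appendix.

\begin{lemma}\label{lem:kernel}
Let $j$ be even with $2\le j\le c_1v/2$, and let $K(S,S')=\E_\pi[\Gamma(\pi S)\Gamma(\pi S')]$. Then $K(S,S')\ge-(Cj/v)^{j/2}$ for all $S,S'$. If $|S|/v\in[c_1,1-c_1]$, then $K(S,S)\ge(c_1^2/2)^j$.
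\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:near}]
The case $\eta=0$ is settled above, so let $\eta>0$.

\emph{Converse.} Let $Q$ have $b$ outputs and $\Phi(Q)\le(1+\eta)\Phi^*$. Then $b\ge v$. Take $\mu$ from Lemma~\ref{lem:refine}, with support size $b'\le2b^2$ and mean size $\kappa$. Lemma~\ref{lem:reduce} applies to $\mu$. Let $P$ be a worst-case distribution of $\sigma_\kappa$, and put $\varphi(\pi)=\E_\mu[1/L_P(\pi S)]$. By \eqref{eq:stats} and \eqref{eq:stable},
\[
\Var_\pi\varphi\le\E_\pi\|J_{\pi\mu}(P)-J_{\bar\mu}(P)\|_F^2\le Cv^5\eta.
\]
Let $j_0$ be the largest even integer not exceeding $c_3\sqrt v$ for $\Pfl$, or $c_3v$ for $\Pbd$, where $c_3$ is a small constant fixed below. By Lemma~\ref{lem:worst}, $P$ has $j_0$ separated pairs. Use $j$ of them, with $j$ even and $2\le j\le j_0$. Jensen's inequality, Lemma~\ref{lem:anti}, and $j!\ge(j/e)^j$ give
\[
\Var_\pi\varphi\ge\E_\pi\bigl(\E_g\chi(g)\varphi(g\pi)\bigr)^2
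\ge\Bigl(\frac{cj}v\Bigr)^{2j}\sum_{S,S'}\mu(S)\mu(S')\psi(|S|)\psi(|S'|)K(S,S').
\]
The sets with $|S|/v\in[c_1,1-c_1]$ have total mass at least $c_1$, so the sum of $\mu(S)^2$ over them is at least $c_1^2/b'$. Apply the second bound of Lemma~\ref{lem:kernel} to their diagonal terms, and the first bound to all other terms. This gives
\begin{equation}\label{eq:robust}
Cv^5\eta\ge\Bigl(\frac{cj}v\Bigr)^{2j}\Bigl[\frac{c^j}{b'}-\Bigl(\frac{Cj}v\Bigr)^{j/2}\Bigr].
\end{equation}

Let $\Lambda_j=(c_2v/j)^{j/2}$ and $\Lambda_0=1$. If $c_2\in(0,1)$ is small and $b'\le\Lambda_j$, the first term in the bracket is at least twice the second. The right side of \eqref{eq:robust} is then at least $(cj/v)^{5j/2}$. Choose $c_3$ so small that this is at least $\Lambda_j^{-10}$ for all $j\le j_0$, and that $c_2v/j_0\ge2$.

If $b'>\Lambda_{j_0}$, then $\log b\ge c\sqrt v\log v$ for $\Pfl$ and $\log b\ge cv$ for $\Pbd$. Otherwise, take the least even $j\ge2$ with $b'\le\Lambda_j$. Then $\Lambda_j\le v\Lambda_{j-2}\le vb'$, so $\eta\ge cv^{-5}(vb')^{-10}\ge cb^{-35}$. Thus $\log b\ge c\log(v/\eta)$.

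\emph{Achievability.} Since $B(\eta)\le B(0)$, it suffices to find a mechanism with $O(v^4/\eta^3)$ outputs. We sample the outputs of SS at random, as in \cite{FT,Shah}, and repair the normalization with one extra output.

Let $\zeta=c_4\eta/v$ with $c_4$ small. Draw $S_1,\dots,S_N$ independently from $\sigma_{\kappa^*}$, and with $l=1+\theta\kappa^*/v$ put
\[
\hat J(P)=\frac1{Nl}\sum_{i=1}^N\frac{a_{S_i}a_{S_i}^\top}{L_P(S_i)}.
\]
The entries of each summand are bounded and $O(1)$-Lipschitz in $P$ for the $\ell_1$ norm, and $\Delta_v$ has a $\zeta$-net of size at most $(3/\zeta)^v$. By Hoeffding's inequality and a union bound, some sample of size $N=O(v\zeta^{-3})$ makes every entry of $\hat J(P)-J_{\sigma_{\kappa^*}}(P)$ at most $C_1\zeta$ in absolute value, for all $P$. Multiplying by $P$ shows that every entry of $\sum_ia_{S_i}/(Nl)$ is within $C_1\zeta$ of $1$.

Set $q_i=(1-C_2\zeta)a_{S_i}/(Nl)$ for $1\le i\le N$, and $q_0=\one-\sum_{i\ge1}q_i$. The entries of $q_0$ lie in $[(C_2-C_1)\zeta,(C_2+C_1)\zeta]$. For a large enough constant $C_2$, these vectors therefore form an $\epsilon$-LDP mechanism $Q$. By \eqref{eq:J}, $I_{\sigma_{\kappa^*}}(P)\succeq c\Pi$. Hence, for small $c_4$ and all $P$,
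\[
I_Q(P)\succeq(1-C_2\zeta)\bigl(I_{\sigma_{\kappa^*}}(P)-C_1v\zeta\,\Pi\bigr)\succeq\frac{I_{\sigma_{\kappa^*}}(P)}{1+\eta}.
\]
It follows that $\Phi(Q)\le(1+\eta)\Phi^*$.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}

\subsection{Block designs and the minimum communication cost}
Finite risk requires at least $v$ outputs, and symmetric block designs have exactly that many. The next result quantifies what is lost at this end of the trade-off.

\begin{proposition}\label{prop:v}
For $\Pfl$, every mechanism with $v$ outputs satisfies $R(Q)/M\ge1+2\tau/v-O(v^{-3/4})$. Every block design mechanism with $|k-p_*v|\le1$ satisfies $R(Q)/M\le1+2\tau/v+O(v^{-3/4})$.
\end{proposition}
\begin{IEEEproof}
Let $Q$ have $v$ outputs and finite risk. The $q_y$ form a basis, so \eqref{eq:CR} has a single feasible $g$. Hence $s_x(P)=\Sigma_{xx}+P_x^2=\E_Pg(Y)^2$ is linear in $P$, and LDP gives $s_x(P)\le e^\epsilon s_x(U)$. The distributions $P^{(i)}=\rho U+(1-\rho)e_i$ average to $U$. Therefore
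\[
\Phi(Q)\ge\frac1v\sum_i\sum_{x\ne i}s_x(P^{(i)})-1\ge\Bigl(1-\frac{e^\epsilon}v\Bigr)\tr\Sigma_Q(U)-1.
\]
With $\mu$ from Lemma~\ref{lem:refine}, we have $\tr I_Q(U)\le v\,\E_\mu[\gamma(|S|/v)L_U(S)/l]\le v\gamma_*$. So $\tr\Sigma_Q(U)\ge(v-1)^2/(v\gamma_*)$, and $\Phi(Q)\ge(v-O(1))/\gamma_*$.

For a block design, the unbiased estimator of \cite{PNL} has total variance at most $(v-1)^2/(v\gamma(k/v))$ for one report, under every $P$. By \eqref{eq:CR} and $\omega_x\le1$, we get $\Phi(Q)\le(v+O(1))/\gamma_*$. Compare both bounds with Theorem~\ref{thm:opt}.
\end{IEEEproof}

Our results are consistent with the marginal equivalence proved in \cite{PNL}. That theorem compares block designs under their canonical linear estimators, where equal block sizes give equal risks. Away from $U$, the reports of SS carry further information, which the estimator in the proof of Lemma~\ref{lem:risk} uses by reweighting them.

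\subsection{The conjecture on subset selection}
Theorem~\ref{thm:opt} confirms the conjecture of \cite{PNL} for the SS mechanism in our setting, up to randomization of the subset size. With a single size the statement is false.

\begin{proposition}\label{prop:frac}
Fix $\rho$, either class, and $0<\epsilon_1<\epsilon_2$. For every large $v$, there is a nonempty open set of $\epsilon\in(\epsilon_1,\epsilon_2)$ for which no SS mechanism with a single subset size is exactly optimal, whatever estimator is used.
\end{proposition}
\begin{IEEEproof}
The function $\Phi(\sigma_\kappa)$ is continuous in $(\epsilon,\kappa)$ on $[\epsilon_1,\epsilon_2]\times[1,v-1]$. Its minimizer $\kappa^*(\epsilon)$ is unique, and hence continuous in $\epsilon$. It is not constant for large $v$, since $\kappa^*/v\to1/(e^\epsilon+1)$. So it is a non-integer on a nonempty open set, and there uniqueness excludes every integer size.
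\end{IEEEproof}

\subsection{Shared randomness and remaining questions}
Suppose that each client shares with the server a fresh seed $Z$ from a finite set, independent of its data, and that its report $Y$ is $\epsilon$-LDP for every value of $Z$. Then $(Z,Y)$ is the output of a mechanism in our sense. All our lower bounds thus apply to the seed length plus the report length. They do not bound the report length alone.

We have not treated interactive schemes, growing $\epsilon$, or the full simplex $\rho=0$. The two bounds on $B(0)$ in Theorem~\ref{thm:floor} differ by a factor of two, which comes from Lemma~\ref{lem:design}. The upper bound there is an existence result, and we do not give a polynomial-time mechanism attaining it.

\section{Conclusion}\label{sec:conc}
For smooth $f$-divergences, fixed privacy level, and large alphabets, we identified an exactly optimal mechanism over the floor and band classes and determined the order of the communication cost at every accuracy. Designs govern exact optimality here as they do for squared loss, but their strength is set by the shape of the worst-case distribution. It is of order $\sqrt v$ for the floor class, and for the band class only the complete design will do.

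\appendices
\section{Proofs}
We prove Lemmas~\ref{lem:risk}, \ref{lem:concave}, \ref{lem:worst}, and~\ref{lem:kernel}, in that order. We use the following moments of a uniform $k$-subset. Let $p_i=\binom ki/\binom vi$ and $\nu_k=p_1-p_2=\frac{k(v-k)}{v(v-1)}$. For $h\in\mathcal H$,
\begin{equation}\label{eq:mom}
\E z_Sz_S^\top=\nu_k\Pi,\quad
\E[z_Sz_S^\top h(S)]=(p_1-3p_2+2p_3)\Pi\diag(h)\Pi,\quad
\E h(S)^4\le4\|h\|^4.
\end{equation}
The two identities follow by grouping terms according to which indices coincide. For the inequality, the mean of a convex function of a sample sum is at least as large with replacement as without \cite[Theorem 4]{Hoeffding}. With replacement, the fourth moment is at most $(k/v)\sum_xh_x^4+3(k/v)^2\|h\|^4$.

\subsubsection{Proof of Lemma~\ref{lem:risk}}
Subtracting a multiple of $s-1$ from $f(s)$ does not change $D_f$, so assume $f'(1)=0$. Then $f$ is positive away from $1$ and monotone on each side of it. If the $q_y$ do not span, some nonzero $h\in\mathcal H$ is orthogonal to all of them. For small $s>0$, the distributions $U\pm sh\in\mathcal P$ produce identically distributed reports. The risk then stays bounded away from zero, and $R(Q)=\infty$. Assume from now on that the $q_y$ span.

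Let $P^0$ be in the relative interior of $\mathcal P$. The reports form a smooth finite model with positive probabilities and nonsingular Fisher information. The local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} states that, for every sequence of estimators and every $\ell\ge0$ with symmetric convex sublevel sets,
\[
\sup_F\liminf_n\max_{P\in P^0+F/\sqrt n}\E_P\,\ell\bigl(\sqrt n(\hat P_n-P)\bigr)\ge\E\,\ell\bigl(\mathcal N(0,\Sigma_Q(P^0))\bigr),
\]
where $F$ ranges over finite subsets of $\mathcal H$. Take $\ell(w)=\min\{A,\sum_xw_x^2/P^0_x\}$. For such $P$, Taylor's theorem and the monotonicity of $f$ give
\[
nD_f(\hat P\|P)\ge(1-o(1))\tfrac12f''(1)\,\ell\bigl(\sqrt n(\hat P-P)\bigr)
\]
uniformly in $\hat P$. Letting $A\to\infty$ and taking the supremum over $P^0$ proves the lower bound, since $\Phi(Q,\cdot)$ is continuous.

For the upper bound, average $g_U$ over the first $\lceil\sqrt n\rceil$ reports and project onto $\Delta_v$, obtaining $\tilde P$. Let $\bar P$ be the average of $g_{\tilde P}$ over the remaining reports. Output $\bar P$ if all its coordinates are at least $\rho/(2v)$, and output $U$ otherwise. The loss of this estimator is bounded.

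The functions $g_{P'}$ are bounded and uniformly continuous in $P'\in\Delta_v$. Given $\tilde P$, the estimate $\bar P$ is unbiased, and $\tilde P\to P$ in probability uniformly in $P$. Thus $n\E(\bar P_x-P_x)^2\to\Sigma_{xx}$ uniformly. By Hoeffding's inequality, $\|\bar P-P\|\le n^{-1/3}$ except with probability $o(1/n)$. When this bound holds and $n$ is large, the output is $\bar P$ and the loss is $(1+o(1))\frac12f''(1)\sum_x(\bar P_x-P_x)^2/P_x$. This gives the matching upper bound. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:concave}}
Fix a unit vector $h\in\mathcal H$, and let $F_P(k)=\E_{\sigma_k}[h(S)^2/L_P(S)]$. By \eqref{eq:J}, $h^\top I_\mu(P)h=\theta^2\E_\mu F_P(|S|)/l$, where $l$ depends only on $\kappa$. It is therefore enough to show that all second differences of $F_P$ on $\{0,\dots,v\}$ are negative.

We have $F_U(k)=\frac v{v-1}\phi(k/v)$, where $\phi(s)=s(1-s)/(1+\theta s)$. Since $\phi''(s)=-2(1+\theta)/(1+\theta s)^3$, the second differences of $F_U$ are at most $-2e^{-2\epsilon}/(v(v-1))$.

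Let $\alpha=1-e^{-\epsilon}$ and $r=\|P-U\|$. From $L_P(S)=e^\epsilon(1-\alpha P(S^c))$ we obtain
\[
F_P-F_U=e^{-\epsilon}\sum_{j\ge1}\alpha^jG_j,\qquad G_j(k)=\E_{\sigma_k}\bigl[h(S)^2\bigl(P(S^c)^j-U(S^c)^j\bigr)\bigr].
\]
A product of $i$ distinct indicators has mean $p_i$, so $G_j$ is a polynomial in $k$ of degree at most $j+2$. By \eqref{eq:mom}, $|G_j(k)|\le j\,\E[h(S)^2|(P-U)(S)|]\le2jr$ for $k=0,\dots,v$.

We use a discrete form of Markov's inequality, as in \cite{NS}. If a polynomial $G$ of degree at most $d$ satisfies $|G|\le A$ on $\{0,\dots,N\}$, then its first differences there are at most $4d^2A/N$ in absolute value. This is trivial when $d^2\ge N/2$. Otherwise, let $A'=\max_{[0,N]}|G'|$. Then $|G|\le A+A'/2$ on $[0,N]$, and Markov's inequality gives $A'\le(2d^2/N)(A+A'/2)$, whence $A'\le4d^2A/N$.

Applying this twice bounds the second differences of $F_P-F_U$ in absolute value by
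\[
\frac{32r}{v(v-1)}\sum_{j\ge1}\alpha^jj(j+2)^4.
\]
The series converges. So this bound is smaller than $2e^{-2\epsilon}/(v(v-1))$ whenever $r\le c_0(\epsilon)$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:worst}}
We first expand the variances.

\begin{lemma}\label{lem:var}
Let $\mu$ and $\gamma$ be as in Lemma~\ref{lem:worst}. For $P\in\Delta_v$ and $r=\|P-U\|$,
\begin{align}
\gamma\Sigma_{xx}&=1-\gamma r^2+O(r^3+P_x+1/v),\label{eq:local}\\
\gamma\Sigma_{xx}&\le1-cr^2+O(P_x+1/v).\label{eq:global}
\end{align}
Also $c\Pi\preceq\Sigma\preceq C\Pi$, and the derivative $\dot\Sigma$ in any direction $e_{i'}-e_i$ satisfies
\begin{equation}\label{eq:deriv}
\sum_x|\dot\Sigma_{xx}|=O(1+vr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\mu$ has strength four, \eqref{eq:mom} holds conditionally on $|S|$. Write $z=z_S$, $d=P-U$, $\nu=\E\nu_{|S|}$, and $\gamma_0=\theta^2\nu/l^2=\gamma+O(1/v)$. Both $\nu$ and $\gamma_0$ are bounded away from zero. Put $L_P=l(1+\xi)$, so that
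\[
\xi=\frac\theta l\Bigl(d(S)+\frac{|S|-\kappa}v\Bigr),\qquad e^{-\epsilon}\le1+\xi\le e^\epsilon,\qquad(\E\xi^4)^{1/4}=O(r+1/v).
\]
By \eqref{eq:mom} and Cauchy--Schwarz, every real function $V$ of $S$ satisfies
\begin{equation}\label{eq:op}
\|\E[zz^\top V]\|\le2(\E V^2)^{1/2}.
\end{equation}

The matrix $A=I_\mu(P)/\gamma_0=\nu^{-1}\E[zz^\top/(1+\xi)]$ lies between $e^{-\epsilon}\Pi$ and $e^\epsilon\Pi$. This gives the bounds on $\Sigma$. Write
\[
A=\Pi-A_1+A_2,\qquad A_1=\nu^{-1}\E[zz^\top\xi],\qquad A_2=\nu^{-1}\E\Bigl[zz^\top\frac{\xi^2}{1+\xi}\Bigr],
\]
and let $u=\Pi e_x$. By \eqref{eq:mom}, $A_1$ is a bounded multiple of $\Pi\diag(d)\Pi$ plus a matrix of norm $O(1/v)$. Hence $\|A_1u\|=O(P_x+1/v)$. By \eqref{eq:op}, $\|A_2\|=O(r^2+v^{-2})$. On $\mathcal H$ we have $A^{-1}=\Pi-(A-\Pi)+(A-\Pi)A^{-1}(A-\Pi)$, and therefore
\[
\gamma_0\Sigma_{xx}=u^\top A^{-1}u=1-u^\top A_2u+O(r^4+P_x+1/v).
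\]
Since $|z_x|\le1$,
\[
u^\top A_2u=\frac{\theta^2}{l^2\nu}\E[z_x^2d(S)^2]+O(r^3+1/v).
\]
Condition on $|S|$ and on whether $x\in S$. This fixes $z_x$, and $S\setminus\{x\}$ then has the first two moments of a uniform subset of $[v]\setminus\{x\}$ of size $\kappa+O(1)$. So $d(S)$ has conditional mean $O(|d_x|)$ and conditional variance $\nu r^2+O(d_x^2+1/v)$. As $\E z_x^2=\nu(1-1/v)$, we get $u^\top A_2u=\gamma r^2+O(r^3+P_x+1/v)$. This proves \eqref{eq:local}.

By \eqref{eq:CR}, $\Sigma_{xx}$ is a minimum of concave functions of $P$, so it is concave. For $s\in(0,1)$, it follows that
\[
\gamma\Sigma_{xx}(P)\le\frac{\gamma\Sigma_{xx}(U+sd)-(1-s)\gamma\Sigma_{xx}(U)}s
\le1-s(\gamma-Csr)r^2+\frac Cs\Bigl(P_x+\frac1v\Bigr).
\]
Since $r\le1$, a small constant $s$ gives \eqref{eq:global}.

Finally, let $h=e_{i'}-e_i$. Then $\dot\Sigma=-\Sigma\dot I\Sigma$, where $\dot I=-(\theta/l)^3\E[zz^\top h(S)(1+\xi)^{-2}]$. Since $|h(S)|\le1$, \eqref{eq:op} shows that dropping the factor $(1+\xi)^{-2}$ changes $\dot I$ by $O(r+1/v)$ in operator norm. What remains has rank at most two and bounded norm, by \eqref{eq:mom}. So $\dot\Sigma$ has nuclear norm $O(1+vr)$, which implies \eqref{eq:deriv}.
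\end{IEEEproof}

\emph{The floor class.} For $P\in\Pfl$, put $W=\sum_x(1-\omega_x)\ge0$. Since $\sum_x\omega_xP_x=\rho$, Lemma~\ref{lem:var} gives
\begin{align}
\gamma\Phi(\mu,P)&=(v-W)(1-\gamma r^2)+O(vr^3+1),\label{eq:P1}\\
\gamma\Phi(\mu,P)&\le(v-W)(1-cr^2)+O(1).\label{eq:P2}
\end{align}
First, spread the mass $1-\rho$ above the floor equally over $\lceil m\rceil$ symbols. This distribution has $W\le m+1$ and $\gamma vr^2\le m$. By \eqref{eq:P1},
\begin{equation}\label{eq:P3}
\gamma\Phi(\mu)\ge v-2m-O(v^{1/4}).
\end{equation}

Now let $P$ be a worst-case distribution. By \eqref{eq:P2} and \eqref{eq:P3}, $W=O(\sqrt v)$ and $r^2=O(v^{-1/2})$. Cauchy--Schwarz gives
\[
(1-\rho)^2=\Bigl(\sum_x(1-\omega_x)P_x\Bigr)^2\le W\|P\|^2=W(r^2+1/v).
\]
Inserting these bounds in \eqref{eq:P1}, we obtain
\[
\gamma\Phi(\mu)\le v-W-\frac{m^2}W+O(v^{1/4})=v-2m-\frac{(W-m)^2}W+O(v^{1/4}).
\]
Together with \eqref{eq:P3}, this proves the formula for $\Phi(\mu)$ and shows that $W=m+O(v^{3/8})$.

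It remains to rule out coordinates just above the floor. Let $P_{i'}$ be a largest coordinate. Then $P_{i'}\ge\|P\|^2\ge cv^{-1/2}$. For $i\in T\setminus\{i'\}$, moving a little mass from $i$ to $i'$ stays in $\Pfl$ and cannot increase $\Phi(\mu,\cdot)$. Thus
\[
\frac\rho v\,\frac{\Sigma_{ii}}{P_i^2}\le\frac\rho v\,\frac{\Sigma_{i'i'}}{P_{i'}^2}+\sum_x|\dot\Sigma_{xx}|=O(v^{3/4}).
\]
Hence $P_i\ge cv^{-7/8}$ and $\omega_i=O(v^{-1/8})$ for every $i\in T$, while $\omega_i=1$ outside $T$. It follows that $|T|=W(1+O(v^{-1/8}))=m+O(v^{3/8})$. Matching the symbols in $T$ with distinct symbols outside $T$ gives $|T|$ separated pairs.

\emph{The band class.} Write $vP_x=1+(1-\rho)s_x$, where $|s_x|\le1$ and $\sum_xs_x=0$. Here $r^2\le1/v$, so \eqref{eq:local} gives $\gamma\Phi(\mu,P)=\sum_x\omega_x+O(1)$. Direct calculation shows that
\[
\sum_x\omega_x=\frac1{2-\rho}\Bigl(v-(1-\rho)^2\sum_x\frac{1-s_x^2}{1+(1-\rho)s_x}\Bigr).
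\]
We can choose $s_x=\pm1$ for all but at most one $x$. Hence $\gamma\Phi(\mu)=v/(2-\rho)+O(1)$, and every worst-case distribution has $\sum_x(1-|s_x|)=O(1)$. Since $\sum_xs_x=0$, there are $v/2-O(1)$ symbols with $s_x\ge1/2$ and $v/2-O(1)$ symbols with $s_x\le-1/2$. Matching these gives the separated pairs. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:kernel}}
If $|S|=k$, then $K(S,S)$ is the probability that $S$ splits each of $j$ random disjoint pairs. For $k/v\in[c_1,1-c_1]$, this is
\[
\prod_{i=0}^{j-1}\frac{2(k-i)(v-k-i)}{(v-2i)(v-2i-1)}\ge(c_1^2/2)^j.
\]

For the other bound, extend the pairs to $N=\lfloor v/2\rfloor$ disjoint pairs, and let
\[
y_i=\bigl(\one_{\pi S}(x_i)-\one_{\pi S}(x_i')\bigr)\bigl(\one_{\pi S'}(x_i)-\one_{\pi S'}(x_i')\bigr)\in\{0,\pm1\}.
\]
Write $F(Z)=\prod_{i\le N}(1+y_iZ)=\sum_i\beta_iZ^i$. The $y_i$ are exchangeable, so $K(S,S')=\E_\pi\beta_j/\binom Nj$. We bound $\beta_j$ from below for each fixed $y$.

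Let $s=\sum_iy_i$ and $w=\sum_iy_i^2\le N$. As $j$ is even, we may assume $s\ge0$. The identity $(1-Z^2)F'=(s-wZ)F$ gives the Krawtchouk recurrence
\[
(i+1)\beta_{i+1}=s\beta_i-(w-i+1)\beta_{i-1},\qquad\beta_0=1,\quad\beta_1=s.
\]
If $s\ge2\sqrt{jN}$, then $\beta_i\ge s\beta_{i-1}/(2i)>0$ for $1\le i\le j$. Indeed, the claim for $i$ gives $(i+1)\beta_{i+1}\ge(s-2iN/s)\beta_i\ge s\beta_i/2$. So $\beta_j>0$ in this case.

If $s<2\sqrt{jN}$, then on the circle $|Z|=\sqrt{j/N}$ we have $|F(Z)|\le\exp(s|Z|+N|Z|^2/2)\le e^{5j/2}$. Cauchy's estimate gives $|\beta_j|\le(e^5N/j)^{j/2}$. Since $\binom Nj\ge(N/j)^j$, the two cases together give $K(S,S')\ge-(e^5j/N)^{j/2}$. \hfill$\blacksquare$

\end{document}
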